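# Variational Mutual Information Estimation with Reused Negatives: Exact Limits and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational estimators of mutual information contrast $n$ observed pairs with $N$ negative pairs, formed by mismatching the same observations. We determine the high-dimensional behavior of the Donsker–Varadhan estimator with a $d\times d$ bilinear critic, for Gaussian pairs whose dependence is spread over many directions. The result holds for every regular choice of negatives, from one shuffle to all $n(n-1)$ pairs. Up to $o(1)$ nats, the estimate equals the value of the scalar entropy problem of the Gaussian location model, evaluated as if the negatives were independent.

This remains true when the information $I$ is of order $\log n$, and it yields a sharp threshold. When $J=I+d^2/(2n)$ is large, the estimate switches from infinite to finite at $N\sim d^2\sqrt{4\pi J}\,e^{J-1}$. For $n\gg d^2$, using all pairs therefore takes the square root of the sample size required by one shuffle. We also obtain exact population risks, show that with many negatives the tuned estimator attains the Bayes bound, and prove a distribution-free version of the square-root gain.

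## 1 Introduction

The mutual information of $(x,y)$ is the Kullback–Leibler (KL) divergence between the joint law $p$ and the product $q$ of its marginals. Variational estimators fit a critic that scores the observed pairs above negative pairs distributed as $q$ [3, 4, 5]. The negatives are usually mismatched pairs $(x_i,y_j)$, so $n$ observations supply up to $n(n-1)$ of them, with strong dependence. With independent negatives, the number required is exponential in the information [7, 9]. The value of a reused negative thus determines the exponent of the sample complexity.

Bach [1] analyzed two independent samples from a Gaussian location model. He found a scalar problem that describes the variational estimator and an explicit boundary for its existence. He also showed that the spectral estimator of [2] can be better when samples from $q$ are scarce. He then asked how these limits change for mutual information, and whether the spectral advantage persists there.

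We answer the first question for the variational estimator, for Gaussian pairs with diffuse dependence: a reused negative is worth exactly one independent negative. The scalar problem of [1] holds unchanged, well outside the fixed-signal regime in which it was derived. When $I\to\infty$ and the resulting sizes are much larger than $d^2$, the critical numbers of observations are
$$
d^2\sqrt{4\pi I}\,e^{I-1}\quad\text{with one shuffle},\qquad d\,(4\pi I)^{1/4}e^{(I-1)/2}\quad\text{with all pairs}.
$$

**Contributions.** Section 3 contains the main results: a deterministic equivalent and a phase transition, both accurate to $o(1)$ nats, and the limiting risks. Section 4 shows that with many negatives the tuned variational estimator reaches a bound that applies to all estimators, including the spectral one. It also extends the Gaussian equivalence to minibatch InfoNCE. Section 5 shows that the square-root gain holds for general laws and features, and that its exponent is sharp for Gaussian pairs with arbitrary correlations.

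### 1.1 Related work

**Limits of mutual information estimation.** InfoNCE [6] never exceeds the logarithm of the batch size, and pooling negatives can raise this ceiling [10]. Distribution-free lower confidence bounds cannot exceed $2\log n+O(1)$ [8]. The mutual covering lemma [11] explains why an $n\times n$ grid contains jointly typical pairs when $I<2\log n$. These results do not locate the transition for a fitted critic. We show that it occurs at $I\sim2\log(n/d)$ when $n\gg d^2$.

**Convex hulls.** Finiteness of the estimator is a convex-hull condition [1, 12]. Distribution-free bounds for independent points are given in [13]. Theorem 3 adapts the underlying exchangeability argument [13, 14] to a grid.

**Gaussian equivalence.** Universality theorems such as [17] assume independent loss terms. For independent $x$ and $y$, the all-pairs design appears in linear associative memory. Barnfield et al. [15] prove the threshold $d^2\sim2n\log n$ for a row-wise separation problem, and derive exact limits for a tail-average loss. Giorlandino et al. [16] study a decoupled version of that model. Our setting has dependent pairs and an exponential loss, and we locate the transition with additive precision.

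We borrow three ideas. The restriction to matrices of small operator norm, with a separate low-rank part, comes from ellipsoid fitting [18, 19]. Reserving coordinates for a sparse repair comes from [15]. Adding one sample to a Gibbs measure is the cavity method [20]. The new ingredient is a random down-weighting of observations, which makes Gaussian interpolation possible on a dense graph and is then shown to be inactive.

## 2 Problem setup

### 2.1 Gaussian model and negatives

After separate affine changes of $x$ and $y$, any nondegenerate Gaussian pair in $\mathbb R^d\times\mathbb R^d$ has the form
$$
x=\Delta y+z,\qquad y,z\sim\mathcal N(0,\mathrm{Id})\ \text{independent}.
$$
Put $\Sigma=\mathrm{Id}+\Delta\Delta^\top$, so that $I=\frac12\log\det\Sigma$. Matrix norms without a subscript are Frobenius norms.

We observe $n$ independent pairs $(x_i,y_i)$. The negatives are indexed by a deterministic set $E\subset\{(i,j):i\ne j\}$, in which every index occurs $k$ times in each position. One shuffle has $k=1$, minibatches of size $b$ have $k=b-1$, and all pairs have $k=n-1$. We write
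$$
N=nk,\quad m=d^2,\quad s=\|\Delta\|^2,\quad \alpha_p=\frac mn,\quad\alpha_q=\frac mN,\quad r^2=s+\alpha_p .
$$

### 2.2 Variational estimator and evaluation criteria

Let $S_{ij}(W)=x_i^\top Wy_j$ and $\hat C=\frac1n\sum_i x_iy_i^\top$. For $\tau\ge0$, define
$$
\hat{\mathcal J}(W)=\langle W,\hat C\rangle-\log\Big(\frac1N\sum_{e\in E}e^{S_e(W)}\Big),\qquad
\hat V_\tau=\sup_W\ \hat{\mathcal J}(W)-\frac\tau2\|W\|^2 .
$$
The estimate of the information is $\hat I=\hat V_0$. If $\hat W$ is a maximizer, the fitted critic is $\hat v(x,y)=x^\top\hat Wy+\hat c$, where $\hat c=\hat{\mathcal J}(\hat W)-\langle\hat W,\hat C\rangle$. As in [1], we evaluate it by
$$
\mathcal J(v)=\mathbb E_p v-\log\mathbb E_qe^v,\qquad \mathcal K(v)=\mathbb E_pv-\mathbb E_qe^v+1 .
$$
The risks are $I-\mathcal J$ and $I-\mathcal K$.

### 2.3 The scalar problem

Let $H\sim\mathcal N(0,1)$, with density $\varphi$ and distribution function $\Phi$. A *profile* is a square-integrable function $A=A(H)\ge0$ with $\mathbb EA=1$. Set
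$$
\mathrm{Ent}(A)=\mathbb E[A\log A],\qquad B(A)=(r^2+\alpha_q\mathbb EA^2)^{1/2},\qquad\Gamma(A)=B(A)-\mathbb E[AH],
$$
$$
\Psi_\tau=\inf_A\Big\{\mathrm{Ent}(A)+\frac{\Gamma(A)_+^2}{2\tau}\Big\},\qquad \Psi_0=\inf\{\mathrm{Ent}(A):\Gamma(A)\le0\},
$$
$$
R^2_{\rm hull}(\alpha)=\sup_A\big\{(\mathbb E[AH])^2-\alpha\,\mathbb EA^2\big\}.
$$
We use two deterministic facts from [1, Theorem 1, Section 4.2 and Appendix E].

First, $R^2_{\rm hull}$ is decreasing, and it is positive exactly when $\alpha<1/2$. For $0<\alpha<1$, let $z_\alpha=\Phi^{-1}(1-\alpha)$. The supremum is attained at $A_\star\propto(H-z_\alpha)_+$ and equals $\alpha z_\alpha/(\varphi(z_\alpha)-\alpha z_\alpha)$.

Second, suppose that $r>0$, and that $\tau>0$ or $r^2<R^2_{\rm hull}(\alpha_q)$. Then the minimizing profile satisfies, with $B=B(A)$ and some $\xi>0$, $\eta\in\mathbb R$,
$$
\log A+\frac{\xi\alpha_q}{B}A=\eta+\xi H,\qquad\Gamma(A)=\tau\xi. \tag{1}
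$$
In particular, $A$ minimizes the convex functional $\mathrm{Ent}+\xi\Gamma$. Multiplying (1) by $A$ and taking expectations gives
$$
\eta+\xi r^2/B=\Psi_\tau+\tau\xi^2/2. \tag{2}
$$

## 3 High-dimensional limits

**Assumption 1 (Diffuse dependence).** The dimension $d$ tends to infinity and, for a fixed $K\ge1$,
$$
n\le d^K,\qquad\|\Delta\|_{\rm op}\le d^{-1/K},\qquad s+\alpha_p\le K\log d .
$$

This implies $I=s/2+o(1)$. It covers the usual benchmark of equally correlated coordinates, $\Delta=\sqrt{s/d}\,\mathrm{Id}$. The degree $k$ is arbitrary, and the parameters need not converge.

### 3.1 Deterministic equivalent and phase transition

**Theorem 1.** Under Assumption 1, for fixed $\tau,\delta>0$:

(a) $\hat V_\tau-\Psi_\tau\to0$ in probability.

(b) If $s+\alpha_p\le R^2_{\rm hull}(\alpha_q)-\delta$, then $\hat{\mathcal J}$ attains its maximum with probability tending to one, and $\hat I-\Psi_0\to0$ in probability.

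(c) If $s+\alpha_p\ge R^2_{\rm hull}(\alpha_q)+\delta$, then $\hat I=+\infty$ with probability tending to one.

**Proof sketch.** The complete proof is in Appendices A–D.

*Step 1: comparison.* Given the $y_j$, the scores form a Gaussian process. We interpolate between this process and the location model. The error is small when $W$ has small operator norm and no observation carries much more than $1/m$ of the exponential weight. Random down-weighting enforces the second condition.

*Step 2: upper bound.* We condition on the large singular directions of $W$, apply Step 1 to the rest, and use Gordon's inequality.

*Step 3: lower bound.* Step 1 produces a good critic for a softened objective. A cavity argument shows that no observation is actually down-weighted. The few negatives whose scores remain too large are then corrected with reserved coordinates.

### 3.2 Large information

**Corollary 1.** Under Assumption 1, let $J=I+d^2/(2n)$ and fix $\epsilon>0$.

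(a) Suppose $J\to\infty$, and let $N_\star=d^2\sqrt{4\pi J}\,e^{J-1}$. Then $\mathbb P(\hat I<\infty)$ tends to $0$ if $N\le(1-\epsilon)N_\star$, and to $1$ if $N\ge(1+\epsilon)N_\star$.

(b) If $\sqrt{\log(N/d^2)}-\sqrt J\to\infty$, then $\hat I=I+d^2/(2n)+o_{\mathbb P}(1)$.

With all pairs and $n\gg d^2$, the estimate is thus accurate to $o(1)$ nats for $I\le(2-\epsilon)\log(n/d)$. For $n\ge d^{2+\epsilon'}$ and small $\epsilon$, this range extends beyond the ceiling $\log n$ of InfoNCE.

### 3.3 Population risks with fixed signal

**Theorem 2.** Under Assumption 1, suppose that $(s,\alpha_p,\alpha_q)$ converges to a finite limit with $r>0$, and use the same letters for the limit. Fix $\tau\ge0$. If $\tau=0$, assume $r^2<R^2_{\rm hull}(\alpha_q)$. With $(\xi,B,\eta)$ as in (1), in probability,
$$
\|\hat W\|\to\xi,\qquad\|\hat W\|_{\rm op}\to0,\qquad\langle\hat W,\Delta\rangle\to\frac{\xi s}B,\qquad\hat c\to\eta,
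$$
$$
\mathcal J(\hat v)\to\frac{\xi s}B-\frac{\xi^2}2,\qquad
\mathcal K(\hat v)\to\frac{\xi s}B+\eta+1-e^{\eta+\xi^2/2}.
$$

These are the limits of [1] with $n_p=n$ and $n_q=N$. They depend on $E$ only through its size.

## 4 Comparisons between estimators

The spectral advantage in [1] comes from the variance of the empirical normalizer. For mutual information, this variance can be removed without collecting new data.

**Proposition 1 (Bayes bound).** Fix $s>0$ and draw the entries of $\Delta$ independently from $\mathcal N(0,s/m)$. Let $d,k\to\infty$ and $m/n\to\alpha_p\in(0,\infty)$. Every estimator $\tilde v$ satisfies
$$
\limsup\ \mathbb E\,\mathcal K(\tilde v)\le\frac{s^2}{2(s+\alpha_p)} .
$$
For $\tau=\alpha_p/s$, the score $\mathcal K(\hat v)$ converges in probability to this bound.

**Proof.** At $\alpha_q=0$, (1) gives $B=r$, $\xi=r/(1+\tau)$ and $\eta=-\xi^2/2$. The second claim follows from Theorem 2.

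Given the data, the rows of $\Delta$ are independent Gaussians with covariance $\Omega=(\sum_iy_iy_i^\top+\frac ms\mathrm{Id})^{-1}$. Let $\bar\Delta$ be the posterior mean. The score $\mathcal K$ is affine in $(p,q)$, and the law of $y$ is fixed. The posterior mean of $\mathcal K(\tilde v)$ is therefore at most the mutual information of the predictive law,
$$
x\mid y\sim\mathcal N\big(\bar\Delta y,(1+y^\top\Omega y)\mathrm{Id}\big).
$$
Comparing this conditional law with $\mathcal N(0,\mathrm{Id})$ bounds its information by $\frac12\|\bar\Delta\|^2+O(1/d)$. Finally, Jensen's inequality gives $\mathbb E\|\bar\Delta\|^2=s-d\,\mathbb E\operatorname{tr}\Omega\le s-m/(n+m/s)$. ∎

The comparison also applies to other contrastive losses. With independent standard Gaussian $d\times d$ matrices $G_{ij}$, define the scores of the location model:
$$
S^G_{ij}(W)=\langle G_{ij},W\rangle+1_{i=j}\langle\Delta,W\rangle. \tag{3}
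$$

**Proposition 2 (Minibatch losses).** Under Assumption 1, let $s$ converge to a positive finite limit and fix $\tau>0$. Split the observations into batches of fixed size $b\ge2$. Let $\mathcal L\ge0$ be a convex $C^2$ function on $\mathbb R^{b\times b}$, with bounded first and second derivatives, that is invariant under relabeling of the batch. Let $\hat W$ minimize
$$
\frac1n\sum_{\rm batches}\mathcal L\big(S_{\rm batch}(W)\big)+\frac\tau2\|W\|^2,
$$
and let $W^G$ be the minimizer with $S^G$ in place of $S$. Then the difference of the two minimal values, $\|\hat W\|-\|W^G\|$, and $\langle\hat W-W^G,\Delta\rangle$ all tend to zero in probability.

This covers InfoNCE, its symmetrized version, and the pairwise logistic loss. The proof is in Appendix E.

## 5 Beyond diffuse Gaussian dependence

In this section all pairs are used, and $\hat I$ is the supremum of the empirical objective over critics $\theta^\top\psi(x,y)$, for a feature map $\psi$ with values in $\mathbb R^m$. The proofs are in Appendix F.

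**Theorem 3.** Let $p\ll q$ be any joint law, and let $\imath=\log(dp/dq)$. Suppose that $\psi\in L_2(p)$, and that every $f=\theta^\top\psi$ satisfies $\mathbb E_p|f-\mathbb E_pf|\ge\nu\,(\operatorname{var}_pf)^{1/2}$, where $\nu\in(0,1]$. For a universal constant $C$, all $n\ge4$ and all $u\in\mathbb R$,
$$
\mathbb P(\hat I=\infty)\le\frac C{\nu^2}\Big(\frac mn+\frac{m\,e^u}{n^2}+p(\imath>u)\Big).
$$

**Corollary 2.** Consider Gaussian pairs with arbitrary $\Delta$, and all quadratic polynomials in $(x,y)$ as critics. Let $d\to\infty$, $d^2\ll n\le d^K$ and $I\le K\log d$. For fixed $\epsilon>0$, $\mathbb P(\hat I<\infty)$ tends to $1$ if $I\le(2-\epsilon)\log(n/d)$, and to $0$ if $I\ge(2+\epsilon)\log(n/d)$.

## 6 Conclusion

**Summary.** Under diffuse Gaussian dependence, the location model describes variational mutual information estimation exactly, for every regular way of reusing observations. The cost of fitting the critic appears twice: as a bias $d^2/(2n)$, and as a factor $d^2$ in the required number of negatives.

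**Extensions.** With a few strong canonical correlations, we obtain only the exponent of the threshold. We have also not derived the limits of full-batch InfoNCE, or of the spectral estimator at fixed $k$.

## Appendix A. Comparison with the location model

Write $\alpha=\alpha_q$, and set
$$
\ell=\log d,\quad\Lambda=\ell^{10},\quad\kappa=d^{-1/(4K)},\quad\beta=\Lambda m,\quad\omega=\Lambda^{26}/m,\quad\lambda=\Lambda^{32}.
$$
Note that $\alpha\le\alpha_p\le K\ell$, so $n\ge d^{2-o(1)}$. A matrix is *flat* if $\|W\|\le\Lambda$ and $\|W\|_{\rm op}\le\kappa$. A bar denotes an average over $E$, and $e\ni i$ means that $i$ is one of the two indices of $e$.

A probability is *negligible* if it is $O(d^{-C})$ for every $C$; the complementary event is *overwhelming*. "With high probability" means with probability tending to one. All nets have mesh $d^{-C}$ for a large fixed $C$, unless stated otherwise.

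We use two classical results.

- **Hanson–Wright inequality** [23]. For a standard Gaussian vector $g$,
$$\mathbb P(|g^\top Mg-\operatorname{tr}M|>u)\le2\exp\big(-c_1\min\{u^2/\|M\|^2,\,u/\|M\|_{\rm op}\}\big).$$
- **Gordon's inequality** [21, 22]. Let $\mathcal G,g,h,\zeta$ be independent and standard Gaussian, let $u,v$ range over compact sets, and let $\chi$ be continuous. Then $\min_u\max_v\{v^\top\mathcal Gu+\zeta\|u\|\|v\|+\chi(u,v)\}$ stochastically dominates $\min_u\max_v\{\|u\|g^\top v+\|v\|h^\top u+\chi(u,v)\}$. Dropping the term in $\zeta$ at most doubles lower-tail probabilities.

### A.1 Scalar bounds

Let $\tau\ge\ell^{-4}$. Testing $A=1$ gives $\mathrm{Ent}(A)+\tau\xi^2/2\le K\ell/\tau$ at the optimum. By (1), $0<A'\le B/\alpha$. Hence $A(0)\le2$ and $\mathbb E[AH]\ge0$. With $\mathbb E[AH]\le\sqrt{2\,\mathrm{Ent}(A)}$ and (2), we get
$$
\xi=O(\ell^{9/2}),\qquad B=O(\ell^{5/2}),\qquad t:=\xi/B\le\ell^4,\qquad\eta=O(\ell^5). \tag{4}
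$$
Call a profile *admissible* if $A\le\ell^3(1+H_+)/\alpha$ and $\alpha\mathbb EA^2\le\ell^6$. The optimal profile is admissible. By keeping this profile as a test, we also see that
$$
\text{multiplying } r^2,\alpha\text{ by factors at most }1+\epsilon\text{ raises }\Psi_\tau\text{ by at most }\epsilon\xi B+\epsilon^2B^2/\tau. \tag{5}
$$

### A.2 Interpolation

Let $Y$ and $Z$ have rows $y_i^\top$ and $z_i^\top$. For $M\in\mathbb R^{d\times d}$ and $P\in\mathbb R^{n\times n}$, define
$$
D_{jl}(M)=y_j^\top My_l-1_{j=l}\operatorname{tr}M,
$$
$$
\|P\|_\diamond=\max\Big\{\sum_{j,l}|P_{jl}|,\ m\max_j\sum_l|P_{jl}|,\ m\max_l\sum_j|P_{jl}|\Big\}.
$$
Direct summation gives $\|P^\top P'\|_\diamond\le\|P\|_\diamond\|P'\|_\diamond/m$ and $\|P\|^2\le\|P\|_\diamond^2/m$.

**Lemma 1.** With overwhelming probability, $|\langle P,D(M)\rangle|\le C\ell\,\|P\|_\diamond\|M\|$ for all $P$ and $M$.

**Proof.** Suppose $\|P\|_\diamond\le m$. By integrality of network flows, $P$ is a convex combination of signed partial permutation matrices with at most $m$ nonzero entries. There are at most $(2n^2+1)^m$ such matrices.

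Fix one of them, $P$, and a unit $M$. Then $\langle P,D(M)\rangle$ is a centered Gaussian quadratic form with matrix $P\otimes M$. This matrix has Frobenius norm at most $\sqrt m$ and operator norm at most one. Apply the Hanson–Wright inequality with $u=Cm\ell$, and take a union bound over $P$ and over a $1/2$-net of the unit sphere of size $5^m$. ∎

Let $\mathcal W$ be a finite set of flat matrices, $a$ an auxiliary random variable, and $f(W,a,S)$ a function that is $C^2$ in $S\in\mathbb R^{n\times n}$. Define
$$
F=\frac1\beta\log\sum_{W\in\mathcal W}\mathbb E_a\,e^{\beta f(W,a,S(W))}.
$$
Let $\pi$ be the associated Gibbs law of $(W,a)$. Define $F^G$ in the same way from (3). Put $Q=\nabla_Sf$ and $U_{jl}=\sum_i\partial_{ij}\partial_{il}f$.

**Lemma 2.** Suppose that, for all values of the scores, $\|Q\|_\diamond+\|U\|_\diamond$ is always at most $d^{O(1)}$, and is at most $d^{o(1)}$ outside an event of Gibbs probability $e^{-\Lambda}$. Then, for $Y$ as in Lemma 1,
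$$
\mathbb P\big(|F-\mathbb EF^G|>1/\Lambda\mid Y\big)+\mathbb P\big(|F^G-\mathbb EF^G|>1/\Lambda\big)\le e^{-d^{2-o(1)}} .
$$

**Proof.** Given $Y$, the field $S_{ij}(W)=y_i^\top\Delta^\top Wy_j+z_i^\top Wy_j$ is Gaussian. Its mean differs from that of (3) by $D_{ij}(\Delta^\top W)$. Its covariance between $(i,j,W)$ and $(i',l,W')$ differs by $1_{i=i'}D_{jl}(W^\top W')$.

Interpolate the means and covariances linearly. By Gaussian integration by parts, the derivative of the expected free energy is the expectation of
$$
\langle Q,D(\Delta^\top W)\rangle+\tfrac12\langle U+\beta Q^\top Q,D(W^\top W)\rangle-\tfrac\beta2\langle Q^\top Q',D(W^\top W')\rangle,
$$
where primes refer to a second, independent Gibbs sample. We have $\|\Delta^\top W\|\le\kappa\Lambda$ and $\|W^\top W'\|\le\kappa\Lambda$. Lemma 1 therefore bounds the derivative by $\kappa d^{o(1)}$.

The gradient of $F$ in $Z$ is the Gibbs mean of $QYW^\top$, and
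$$
\|QYW^\top\|^2=\|Q\|^2\|W\|^2+\langle Q^\top Q,D(W^\top W)\rangle .
$$
Thus $F$ is $d^{-1+o(1)}$-Lipschitz in $Z$. The same holds for $F^G$ in $(G_{ij})$. Gaussian concentration concludes the proof. ∎

### A.3 Random down-weighting

Let $\phi(u)=\omega\log(1+e^u/(\omega N))$. Then $\phi(u)\le e^u/N$ and $0\le\phi''\le\phi'\le\omega$. Its convex conjugate has domain $[0,\omega]$, where
$$
w\log(Nw)-w\le\phi^*(w)\le w\log(Nw)-w+w^2/\omega. \tag{6}
$$
Take independent exponential variables: $a_0$ with rate $2\beta$, and $a_1,\dots,a_n$ with rate $\lambda$. For $\gamma\in[0,2]$, fixed offsets $o_{ij}$ and a fixed function $b$, set
$$
f(W,a,S)=b(W)+\frac\gamma n\operatorname{tr}S-\sum_{(i,j)\in E}\phi(S_{ij}+o_{ij}-a_0-a_i-a_j). \tag{7}
$$
Write $\phi'_e$ for $\phi'$ evaluated at the argument of the term $e$.

**Lemma 3.** For all scores and offsets, outside an event of Gibbs probability $ne^{-\lambda}+e^{-2\beta}$,
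$$
\sum_{e\ni i}\phi'_e\le4\lambda/\beta\quad\text{for all }i,\qquad\sum_e\phi'_e\le8 .
$$
Hence Lemma 2 applies to (7).

**Proof.** Since $\phi''\le\phi'$, increasing $a_i$ by one increases $f$ by at least $\frac12\sum_{e\ni i}\phi'_e$. Where the $i$th inequality fails, this shift multiplies the Gibbs density by at least $e^{2\lambda-\lambda}$. That region therefore has probability at most $e^{-\lambda}$. Shifting $a_0$ gives the last inequality in the same way. ∎

## Appendix B. Upper bound

Split the singular value decomposition of $W$ as $W=L+T$, where $L$ contains the singular values above $\kappa$.

**Proposition 3.** There is a universal $c_0>0$ with the following property. Let $A$ be admissible, and let $\gamma\in[0,2]$, $\gamma'\in[-1,1]$, $\varepsilon\in[0,1/2]$, all deterministic. Put
$$
\tilde B^2=(\gamma+\gamma')^2s+\gamma^2\alpha_p+(1+\varepsilon^2)\alpha\,\mathbb EA^2 .
$$
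With high probability, for all $\|W\|\le\Lambda$,
$$
\hat{\mathcal J}(W)+\langle W,(\gamma-1)\hat C+\gamma'\Delta\rangle\le\mathrm{Ent}(A)+\|T\|\big(\tilde B-\mathbb E[AH]\big)+\varepsilon^2-c_0\varepsilon\|L\|+o(1). \tag{8}
$$

**Proof.** *Step 1: the low-rank part.* Let $\Pi$ project onto the column space of $L$. Its rank is at most $\Lambda^2/\kappa^2$, and the nuclear norm of $L$ is at most $\Lambda^2/\kappa$. Take a net of the possible $(\Pi,L,\rho,c)$, where $\rho\in[0,\Lambda]$ stands for $\|T\|$ and $c\in[-d^2,d^2]$ stands for the intercept. It has at most $\exp(d^{1.6})$ points.

With high probability, every $L$ in the net satisfies
$$
|\langle L,\Delta\rangle|+|\langle L,\hat C\rangle|+|\overline{S(L)}|=o(1),\qquad\overline{|S(L)|}\ge c_0\|L\|. \tag{9}
$$
For the first bound, the Hanson–Wright inequality and a $1/4$-net of the sphere of $\mathbb R^d$ show that $\hat C$ and $\frac1N\sum_Ex_iy_j^\top$ have operator norm $O(\|\Delta\|_{\rm op}+\sqrt{d/n})$. Multiply this by the nuclear norm of $L$.

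For the second bound, König's theorem splits $E$ into $k$ permutations. Each contains at least $n/3$ pairs with disjoint indices, whose scores are independent. By the Paley–Zygmund and Chernoff inequalities, the bound fails for a fixed $L$ with probability at most $ke^{-c_1n}$. This allows a union bound over the net.

*Step 2: comparison.* Fix a net point. Let $\mathcal W$ be a net of the flat matrices $T$ with $\Pi T=0$ and $\|T\|=\rho$, so that $\log|\mathcal W|=O(m\ell)=o(\beta)$. In (7), take
$$
o_e=S_e(L)+c,\qquad b(T)=c+1+\gamma'\langle T,\Delta\rangle .
$$
We may assume that all $\|x_i\|,\|y_i\|\le2\sqrt d$. The left side of (8) is then $O(d)$-Lipschitz in $W$, and the optimal intercept lies in $[-d^2,d^2]$.

Recall that $-\log u=\max_c\{c+1-e^cu\}$, that $\phi(u)\le e^u/N$, and that $f$ increases with $a$. Together with (9), these facts bound the left side of (8) by $F+o(1)$, for a net point close to $(\Pi,L,\|T\|)$ and to the optimal intercept.

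The offsets are determined by $Y$ and $Z\Pi$, and $Z\Pi$ is independent of $(ZT)_{T\in\mathcal W}$. Lemma 2 and a union bound give $F\le\mathbb EF^G+o(1)$ at all net points. Here the expectation keeps the offsets fixed.

*Step 3: Gordon's inequality.* Let $\mathcal P$ be the set of $w\in[0,\omega]^E$ such that $\sum_ew_e\le3/2$ and $\sum_{e\ni i}w_e\le\Lambda/m$ for all $i$. For $w\in\mathcal P$, use $\phi(u)\ge w_eu-\phi^*(w_e)$. The integral over $a$ then contributes to $F^G$ the amount
$$
-\frac1\beta\log\Big(1-\frac12\sum_ew_e\Big)-\frac1\beta\sum_i\log\Big(1-\frac\beta\lambda\sum_{e\ni i}w_e\Big)=O(1/\lambda).
$$
With $\mu=(\gamma+\gamma')\Delta+\frac\gamma n\sum_iG_{ii}$, it follows that
$$
F^G\le\max_{T\in\mathcal W}\min_{w\in\mathcal P}\Big\{c+1+\langle T,\mu\rangle+\sum_e\big(\phi^*(w_e)-w_eo_e-w_e\langle G_e,T\rangle\big)\Big\}+o(1).
$$
Apply Gordon's inequality to the negative of this expression. In expectation, it lets us replace $-\sum_ew_e\langle G_e,T\rangle$ by $\|w\|\langle g,T\rangle-\rho\,h^\top w$. The term in $\zeta$ costs $O(\Lambda\sqrt\omega)=o(1)$.

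*Step 4: a test vector.* Let $\sigma_e=\operatorname{sign}S_e(L)-\overline{\operatorname{sign}S(L)}$, and choose
$$
w_e=A(h_e)(1+\varepsilon\sigma_e)/N .
$$
When $h_e\le\ell$, we have $0\le w_e\le\ell^5/m$. Bernstein's inequality then shows that $w\in\mathcal P$ with overwhelming probability. On the complementary event we use $w=0$. This changes the expectations by $o(1)$, because all second moments involved are polynomial in $d$.

Since $\bar\sigma=0$ and $\overline{\sigma^2}\le1$, (6) and (9) give
$$
\mathbb E\sum_e\phi^*(w_e)\le\mathrm{Ent}(A)+\varepsilon^2-1+o(1),\qquad\mathbb E\sum_ew_eo_e\ge c+c_0\varepsilon\|L\|-o(1).
$$
Moreover, $\mathbb E[h^\top w]=\mathbb E[AH]$ and $\mathbb E\big\|\mu+\|w\|g\big\|\le\tilde B$. Adding these terms proves (8). ∎

## Appendix C. Lower bound

By rotation, take $\Delta$ diagonal. Reserve the $d'=\lceil d/\Lambda\rceil$ coordinates with the smallest singular values, and denote this block by $(x_i',y_i')$ and $\Delta'$. It is independent of the remaining *main block*.

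**Lemma 4 (Repair).** Assume $n\le d^K$, $\|\Delta'\|\le\ell$, and $\|\Delta'\|_{\rm op}\le d^{-c_1}$ for some $c_1>0$. Let $v\in\mathbb R_+^{n\times n}$ be independent of the reserved block. Suppose that $v$ has zero diagonal, row and column sums at most $d^{o(1)}$, and $\|v\|^2=O(m/\Lambda^5)$. With high probability, there is a matrix $W'$ such that
$$
\|W'\|\le1/\Lambda,\qquad\max_{i,j}|x_i'^\top W'y_j'+v_{ij}|=o(1).
$$

**Proof.** Take $W'=-d'^{-2}\sum_{a,b}v_{ab}x_a'y_b'^\top$. Two terms have zero expected inner product unless their index pairs are equal or reversed. Hence $\mathbb E\|W'\|^2\le2\|v\|^2/d'^2=O(\Lambda^{-3})$.

With overwhelming probability, all $x_i'^\top x_j'/d'$ and $y_i'^\top y_j'/d'$ are within $d^{-c_2}$ of $1_{i=j}$. Fix $(i,j)$. The terms of $W'$ that involve sample $i$ or $j$ have total weight at most $d^{o(1)}$. They therefore contribute $-v_{ij}+o(1)$ to the score, and their sum has norm at most $d^{-1+o(1)}$.

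The sum $W''$ of the other terms is independent of these samples. By the Hanson–Wright inequality, it contributes at most $\ell^2\|W''\|=o(1)$, outside a negligible event. ∎

**Proposition 4.** If $\ell^{-4}\le\tau=O(1)$, then $\hat V_\tau\ge\Psi_\tau-o(1)$ with high probability.

**Proof.** Passing to the main block multiplies $r^2$ and $\alpha$ by $1-O(1/\Lambda)$. By (4) and (5), this lowers $\Psi_\tau$ by $o(1)$. Until the final repair, all notation refers to the main block, with $\ell$ unchanged.

Let $(A,\xi,B,\eta)$ solve (1), and let $t=\xi/B$. Consider the convex set of flat matrices
$$
\mathcal C=\{W:\|W\|\le\xi,\ \|W-t\Delta\|_{\rm op}\le\ell^5/\sqrt d\}.
$$
Let $\mathcal W$ be a net of $\mathcal C$. Use (7) with $\gamma=1$, $o_e=\eta$ and $b=\eta+1$.

*Step 1: the free energy.* We show that, with high probability,
$$
F\ge\eta+tr^2-o(1)=\Psi_\tau+\tau\xi^2/2-o(1). \tag{10}
$$
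By Lemma 2, it suffices to treat $F^G$, which is at least $\max_{\mathcal C}f(W,0,S^G(W))-o(1)$. Write $\phi$ through its conjugate, exchange the maximum and the minimum, and apply Gordon's inequality. With $\mu=\Delta+\frac1n\sum_iG_{ii}$, it remains to bound from below
$$
\min_{w\in[0,\omega]^E}\max_{W\in\mathcal C}\Big\{\eta+1+\langle W,\mu\rangle+\|w\|\langle g,W\rangle-\|W\|h^\top w+\sum_e(\phi^*(w_e)-\eta w_e)\Big\}. \tag{11}
$$

Put $\varrho^2=\mathbb EA^2/N$. Let $W^*$ be $\mu+\varrho g$ rescaled to have norm $\xi$. Gaussian concentration gives $\|\mu+\varrho g\|=B(1+O(\ell/d))$, and then
$$
W^*\in\mathcal C,\qquad\langle W^*,\mu\rangle=tr^2+o(1),\qquad\langle g,W^*\rangle=tm\varrho+O(\xi\ell).
$$
Let $w^*_e=A(h_e)/N$. The norm $\|w^*\|$ is $(B/m)$-Lipschitz in $h$ and has mean at most $\varrho$. So $m\|w^*\|\le m\varrho+B\ell$ with high probability. Since $\|w\|\le\sqrt\omega\,(1+\sum_ew_e)$, the Cauchy–Schwarz inequality gives
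$$
\|w\|\langle g,W^*\rangle\ge t\alpha\sum_ew_eA(h_e)-o(1)\Big(1+\sum_ew_e\Big).
$$
Insert $W^*$ in (11), and use (1) and (6). The result is at least
$$
\eta+1+tr^2-o(1)+\min_{w\ge0}\sum_ew_e\Big(\log\frac{Nw_e}{A(h_e)}-1-o(1)\Big).
$$
The last minimum equals $-e^{o(1)}\overline{A(h)}$. It tends to $-1$, because $\operatorname{var}\overline{A(h)}\le B^2/m$. This proves (10).

*Step 2: a transfer principle.* Let $\mathcal I$ contain one or two indices. Let $\pi^{\mathcal I}$ be the Gibbs law obtained by omitting from (7) all terms that involve these samples. It is independent of these samples, and under it the variables $(a_i)_{i\in\mathcal I}$ keep their independent priors.

We have $d\pi=\Theta\,d\pi^{\mathcal I}/\pi^{\mathcal I}(\Theta)$, where $\Theta\le\exp(\frac\beta n\sum_{i\in\mathcal I}S_{ii})$. Since $W$ is flat and $\beta/n=O(\Lambda\ell)$, the moment generating function of a Gaussian quadratic form gives $\mathbb E\,\pi^{\mathcal I}(\Theta^2)\le e^{\Lambda^4}$. The Cauchy–Schwarz inequality yields the following statement, for any event $\mathcal B$ depending on $(W,a)$ and the data.

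> **(T)** Let $M\ge\Lambda^4$. If $\pi^{\mathcal I}(\Theta)\ge e^{-M}$ with overwhelming probability and $\mathbb E\,\pi^{\mathcal I}(\mathcal B)\le e^{-4M}$, then $\mathbb E\,\pi(\mathcal B)$ is negligible.

*Step 3: a first application.* With overwhelming probability, $\|Wy_j\|$ and $\|W^\top x_j\|$ are at most $3\ell^5$ for all $j$ and all $W\in\mathcal C$. For a fixed such $W$, all scores involving $\mathcal I$ are at most $\ell^7$ in absolute value, outside a negligible event. By Markov's inequality, the matrices with this property have $\pi^{\mathcal I}$-mass at least $1/2$, with overwhelming probability.

If in addition $a_i\ge\Lambda$ for $i\in\mathcal I$, then $\Theta\ge e^{-\Lambda^2}$. This condition on $a$ has prior probability at least $e^{-2\lambda\Lambda}$. Thus (T) applies with $M=3\Lambda^{33}$.

For fixed $W\in\mathcal C$, the Hanson–Wright inequality shows that each of the following bounds fails with probability at most $e^{-4M}$:
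$$
|S_{ij}(W)|\le\Lambda^{18}, \tag{12}
$$
$$
\big|y_i^\top W^\top\Sigma Wy_j-1_{i=j}\|W\|^2\big|\le\sqrt\kappa,\qquad\big|x_i^\top WW^\top x_j-1_{i=j}\|W\|^2\big|\le\sqrt\kappa. \tag{13}
$$
By (T) and a union bound, they hold for all $i,j$, outside a set of negligible expected $\pi$-mass. The same proof applies to $\pi^{\{l\}}$, for indices different from $l$.

*Step 4: no observation is down-weighted.* Fix $i$, and a matrix $W\in\mathcal C$ that satisfies (13) for the other samples. We bound the cost of adding sample $i$.

Put $\chi(u)=\min\{1,\alpha e^{u+\eta}\}$. By (1), $e^{\eta+\xi H}=Ae^{t\alpha A}$. Separating the cases $t\alpha A\le1$ and $t\alpha A>1$ gives $\chi(\xi H)\le(e+t)\alpha A$. Therefore
$$
k\,\mathbb E\chi(\xi|H|)\le2(e+t)\alpha_p=O(\ell^5).
$$

The $k$ scores $S_{ij}$ in row $i$ are centered Gaussians. By (13), their covariance is entrywise within $\sqrt\kappa$ of $\|W\|^2\mathrm{Id}$. Let $\nu=\lceil\ell^2\rceil$. Taking the square root of the covariance matrix, we can couple any $\nu$ of these scores with independent variables $\|W\|H_j$. All the differences are at most one, except with probability $2\nu\exp(-1/(2\nu\sqrt\kappa))$.

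The function $\chi$ is increasing and $\log\chi$ is 1-Lipschitz. Summing over ordered tuples of distinct indices gives
$$
\mathbb E\sum_{j_1,\dots,j_\nu}\ \prod_{l=1}^\nu\chi(S_{ij_l})\le(C\ell^5)^\nu+1 .
$$
If $\sum_j\chi(S_{ij})\ge\Lambda$, then the sum over tuples is at least $(\Lambda-\nu)^\nu$, because $\chi\le1$. This event is therefore negligible. The same argument applies to column $i$.

For $|u|\le\ell^7$, we have $\phi(u+\eta)\le\omega\Lambda\chi(u)$. So, outside a negligible event,
$$
\Theta\ge\exp(-\Lambda^2-2\beta\omega\Lambda^2)\ge\exp(-3\Lambda^{29})\qquad\text{for every }a .
$$
By Step 3 and Markov's inequality, (T) now applies to $\mathcal I=\{i\}$ with $M=\Lambda^{30}$. The event $\{a_i>1/\Lambda\}$ has prior probability $e^{-\Lambda^{31}}$. Its expected Gibbs mass is therefore negligible.

*Step 5: extraction and repair.* Since $\mathbb Ee^{\beta a_0}=2$,
$$
\pi\big(f-a_0<F-\Lambda^{-1/2}\big)\le2|\mathcal W|e^{-\beta/\sqrt\Lambda}\to0 .
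$$
With high probability we can therefore choose, from the main block alone, a state $(W,a)$ with the following properties: it satisfies (12) and the bounds of Lemma 3, $\max_{i\ge1}a_i\le1/\Lambda$, and $f-a_0\ge F-o(1)$. With $c=\eta-a_0-2/\Lambda$,
$$
\langle W,\hat C\rangle+c+1-\sum_e\phi(S_e+c)\ge F-o(1). \tag{14}
$$
We have $\mathbb E\|\hat C\|^2\le2r^2$. So (4), (10) and (14) imply $\sum_e\phi(S_e+c)\le\Lambda$ with high probability.

Define $v_e=\big(S_e+c-\log(\omega N/\Lambda^2)\big)_+$ on $E$, and $v=0$ elsewhere. Above the truncation level, $\phi'\ge\omega/(2\Lambda^2)$. Hence $\sum_ev_e\le2m/\Lambda^{23}$, and by Lemma 3 each row and column of $v$ has at most $8\Lambda^7$ nonzero entries. By (12), $v_e\le2\Lambda^{18}$. Thus $\|v\|^2\le4m/\Lambda^5$, and Lemma 4 applies.

The inequality $\log(1+u)\ge u/(1+u)$ gives
$$
e^{S_e+c-v_e}/N\le(1+\Lambda^{-2})\,\phi(S_e+c).
$$
With (14), this yields $\langle W,\hat C\rangle-\log\overline{e^{S-v}}\ge F-o(1)$. The block-diagonal critic $\operatorname{diag}(W,W')$ therefore has $\hat{\mathcal J}\ge F-o(1)$ in the full problem. Its squared norm is at most $\xi^2+\Lambda^{-2}$. Now use (10). ∎

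## Appendix D. Proofs for Section 3

**Proof of Theorem 1.** (a) Apply (8) to the optimal profile, with $(\gamma,\gamma',\varepsilon)=(1,0,0)$. On the ball $\|W\|\le\Lambda$,
$$
\hat{\mathcal J}(W)-\tfrac\tau2\|W\|^2\le\Psi_\tau-\tfrac\tau2(\|W\|-\xi)^2+o(1).
$$
The right side is negative on the boundary. The objective is concave and vanishes at zero, so its maximum lies inside the ball. Proposition 4 gives the matching lower bound.

(b) Here $\alpha<1/2$ and $0<z_\alpha=O(\sqrt\ell)$. Mills' bounds give $\mathbb E[A_\star H]=\alpha/\mathbb E(H-z_\alpha)_+=O(\sqrt\ell)$. Also $\alpha\mathbb EA_\star^2\le(\mathbb E[A_\star H])^2$. Hence $A_\star$ is admissible, and
$$
\mathrm{Ent}(A_\star)\le\log\mathbb EA_\star^2=O(\ell),\qquad\Gamma(A_\star)=\frac{r^2-R_{\rm hull}^2(\alpha)}{B(A_\star)+\mathbb E[A_\star H]}\le-\frac{c_1}{\sqrt\ell}.
$$
Apply (8) to $A_\star$ with $(\gamma,\gamma',\varepsilon)=(1,0,1/\ell)$. It shows that $\hat{\mathcal J}<0$ on the sphere $\|W\|=\Lambda$. The maximum is therefore attained inside the ball.

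Take $\tau=\ell^{-4}$, with optimal profile $A$. From $0\le\mathrm{Ent}(A)+\xi\Gamma(A)\le\mathrm{Ent}(A_\star)+\xi\Gamma(A_\star)$, we get $\xi=O(\ell^{3/2})$, and so $\Gamma(A)=O(\ell^{-5/2})$. By convexity, the admissible profile $\tilde A=(1-\ell^{-3/2})A+\ell^{-3/2}A_\star$ satisfies $\Gamma(\tilde A)\le0$, and
$$
\Psi_\tau\le\Psi_0\le\mathrm{Ent}(\tilde A)\le\Psi_\tau+o(1).
$$
Propositions 3 and 4 give $\Psi_\tau-o(1)\le\hat I\le\mathrm{Ent}(\tilde A)+o(1)$.

(c) Take $\tau=\ell^{-4}$ again. The optimal profile satisfies $B^2-(\mathbb E[AH])^2\ge\delta$, so $\Gamma(A)\ge\delta/(2B)$. Suppose that $\Psi_\tau\le\log N+1$. Then $B=\Gamma(A)+\mathbb E[AH]=O(\sqrt\ell)$, which gives $\Psi_\tau\ge c_1\ell^3$, a contradiction.

By Proposition 4, with high probability some $W$ therefore has $\hat{\mathcal J}(W)>\log N$. This forces $\langle W,\hat C\rangle>\max_eS_e(W)$, so $\hat{\mathcal J}(uW)\to\infty$ as $u\to\infty$. ∎

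**Proof of Corollary 1.** As $\alpha\to0$, Mills' expansion gives
$$
R^2_{\rm hull}(\alpha)=z_\alpha^2+2+o(1)=2\log\tfrac1\alpha-\log\big(4\pi\log\tfrac1\alpha\big)+2+o(1).
$$
At $N=uN_\star$, this equals $2J+2\log u+o(1)$. Since $r^2=2J+o(1)$, part (a) follows from Theorem 1 and the monotonicity of $R^2_{\rm hull}$.

For (b), the expansion shows that Theorem 1(b) applies. Every profile with $\Gamma\le0$ has $\mathrm{Ent}(A)\ge(\mathbb E[AH])^2/2\ge r^2/2$. For the reverse bound, let $b=\frac12(\sqrt{2\log(1/\alpha)}-r)\to\infty$, and take
$$
A=e^{uH-u^2/2}\,1_{H\le u+b}/\Phi(b).
$$
Choose $u=r+o(1)$ so that $\mathbb E[AH]=(r^2+2e^{-b^2/2})^{1/2}$. Then $\alpha\sup A\le2e^{-b^2/2}$, so $\Gamma(A)\le0$. Moreover,
$$
\mathrm{Ent}(A)=u\,\mathbb E[AH]-u^2/2-\log\Phi(b)\le r^2/2+o(1).\qquad∎
$$

**Proof of Theorem 2.** Scalar quantities now refer to the limiting parameters. For $\tau>0$, Proposition 4 and (5) give $\hat V_\tau\ge\Psi_\tau-o_{\mathbb P}(1)$. This extends to $\tau=0$, because $\Psi_\tau\uparrow\Psi_0$ as $\tau\downarrow0$. To see the latter, mix with a profile having $\Gamma<0$, as in Theorem 1(b).

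Fixed bounded profiles are admissible for large $d$. Apply (8) to one of them, with $\Gamma<0$ if $\tau=0$, and with a small fixed $\varepsilon$. This gives $\|\hat W\|=O_{\mathbb P}(1)$.

Write $\hat W=L+T$. Let $(\rho,\rho',u,v,j)$ be a subsequential limit in law of
$$
\big(\|T\|,\ \|L\|,\ \langle\hat W,\hat C\rangle,\ \langle\hat W,\Delta\rangle,\ \hat{\mathcal J}(\hat W)\big).
$$
Almost surely, $j\ge\Psi_\tau+\frac\tau2(\rho^2+\rho'^2)$ and
$$
j+(\gamma-1)u+\gamma'v\le\mathrm{Ent}(A)+\rho\big(\tilde B-\mathbb E[AH]\big)+\varepsilon^2-c_0\varepsilon\rho'. \tag{15}
$$
Inequality (15) holds for a countable dense family of parameters and bounded profiles. By continuity in $L_2$, it holds for all parameters and profiles.

Take the optimal profile and $(\gamma,\gamma',\varepsilon)=(1,0,0)$. The right side of (15) is then $\Psi_\tau+\tau\rho\xi-\tau\xi^2/2\le j$. So (15) is an equality at this point, and first-order conditions apply:

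- Varying $\varepsilon$ gives $\rho'=0$.
- Varying $A$ shows that $\log A+\rho(\alpha A/B-H)$ is constant. Comparison with (1) gives $\rho=\xi$.
- Varying $\gamma$ and $\gamma'$ gives $u=\xi r^2/B$ and $v=\xi s/B$.

By (2), $\hat c\to j-u=\eta$. Finally, $\|\hat W\|_{\rm op}\le\kappa+\|L\|\to0$, so
$$
\log\mathbb E_qe^{x^\top\hat Wy}=-\tfrac12\log\det(\mathrm{Id}-\hat W^\top\Sigma\hat W)\to\xi^2/2 .
$$
The limits of $\mathcal J$ and $\mathcal K$ follow. ∎

## Appendix E. Proof of Proposition 2

Let $f=-\frac1n\sum\mathcal L(S_{\rm batch})+\gamma'\langle W,\Delta\rangle-\frac\tau2\|W\|^2$, with maxima $V$ and $V^G$ in the two models. Both maximizers have bounded norm, since $\mathcal L\ge0$. We have $\|Q\|_\diamond+\|U\|_\diamond=O(\ell)$, also in the presence of offsets. So Lemma 2 applies without auxiliary variables. The value $V^G$ is $O(n^{-1/2})$-Lipschitz in $(G_{ij})$, and hence concentrates.

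The law of $W^G$ is invariant under the rotations of $\mathbb R^m$ that fix $\Delta$. It is thus the sum of a bounded multiple of $\Delta$ and a bounded vector with uniform direction in $\Delta^\perp$. Such a matrix is flat with high probability. Lemma 2, applied to a net of all flat matrices, gives $V\ge\mathbb EV^G-o_{\mathbb P}(1)$.

For the converse, use the net of $(\Pi,L)$ from Appendix B. Take offsets $S(L)$ and a net of flat matrices $T$ with $\Pi T=0$. Let $Q^G$ be the score gradient at $W^G$. Concavity and stationarity give
$$
\mathbb EF^G\le\mathbb EV^G+\langle\mathbb EQ^G,S(L)\rangle+o(1).
$$
By symmetry, $\mathbb EQ^G$ is constant on the diagonal and constant on $E$, with entries $O(1/n)$. By (9), the inner product is $o(1)$. Lemma 2 and a union bound give $V\le\mathbb EV^G+o_{\mathbb P}(1)$.

By strong concavity, both maximizers are locally Lipschitz in $(\tau,\gamma')$, uniformly in $d$. Finite differences therefore transfer the convergence $V-V^G\to0$ to the two partial derivatives. These are $-\frac12\|W\|^2$ and $\langle W,\Delta\rangle$ at the maximizers. ∎

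## Appendix F. Proofs for Section 5

**Proof of Theorem 3.** If the mean positive feature lies in the convex hull of the negative features, then the objective is at most $\log N$. Split the observations into two nearly equal halves. By convexity, it suffices that the positive mean of each half lies in the hull of the negatives of the other half.

Let $\mu$ be the positive mean of one half. By Markov's inequality, except with probability $Cm/(\nu^2n)$, every $f=\theta^\top\psi$ satisfies
$$
|\theta^\top\mu-\mathbb E_pf|\le\tfrac\nu4(\operatorname{var}_pf)^{1/2}.
$$
Condition on such a $\mu$. Since $\mathbb E_p(f-\mathbb E_pf)_+\ge\frac\nu2(\operatorname{var}_pf)^{1/2}$, the Cauchy–Schwarz inequality gives
$$
p\big(\theta^\top(\psi-\mu)\ge0\big)\ge\nu^2/16\qquad\text{for all }\theta. \tag{16}
$$

In the other half, take $h=\lfloor n/4\rfloor$ values $x_i$, and $h$ values $y_j$ from different observations. Consider the constraints $\theta^\top(\psi(x_i,y_j)-\mu)\le-1$ on this grid. They are feasible exactly when $\mu$ is outside the hull of the grid. Call this event $\mathcal F$.

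Define the *outcome* of such a system as its minimum-norm solution, or the statement that it is infeasible. By Carathéodory's theorem, some $m+1$ constraints determine the outcome. So deleting a row changes the outcome for at most $m+1$ rows. The same holds for columns and for single entries.

On $\mathcal F$, let $\theta$ be the solution, and let $\mathcal V=\{\theta^\top(\psi-\mu)\ge0\}$. Let $\mathcal X$ be the set of $x$ whose added row is satisfied by $\theta$, and define $\mathcal Y$ likewise for columns. Adding an independent row or column, exchangeability gives
$$
\mathbb E[1_{\mathcal F}\,p(x\notin\mathcal X)]\le\frac{m+1}{h+1},\qquad\mathbb E[1_{\mathcal F}\,p(y\notin\mathcal Y)]\le\frac{m+1}{h+1}.
$$
Now add both. If $(x,y)\in\mathcal V\cap(\mathcal X\times\mathcal Y)$, deleting the new corner entry alone changes the outcome. Hence
$$
\mathbb E\big[1_{\mathcal F}\,q(\mathcal V\cap(\mathcal X\times\mathcal Y))\big]\le\frac{m+1}{(h+1)^2}.
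$$
Finally,
$$
p(\mathcal V)\le p(x\notin\mathcal X)+p(y\notin\mathcal Y)+p(\imath>u)+e^u\,q(\mathcal V\cap(\mathcal X\times\mathcal Y)).
$$
Multiply by $1_{\mathcal F}$, take expectations, and use (16). ∎

**Proof of Corollary 2.** For Gaussian quadratic polynomials, hypercontractivity gives a universal $\nu$, and there are $O(d^2)$ features. Under $p$, the variable $\imath$ has mean $I$. Its variance is the sum of the squared canonical correlations, which is at most $2I$. Theorem 3 with $u=I+\ell^{3/4}$ proves the first claim.

For the second claim, reserve coordinates as in Appendix C. Since $I\le K\ell$, they satisfy $\|\Delta'\|_{\rm op}^2=O(\ell/d)$ and carry information $o(1)$. Let $\imath_0$ be the log-density ratio of the main block, which is a quadratic critic. Its mean over the positive pairs is at least $I-1$ with high probability.

For $i\ne j$, put $v_{ij}=(\imath_0(x_i,y_j)-I+2)_+$. The conditional mean of $e^{\imath_0(x_i,y_j)}$ given either argument is one. So, given either argument, $\mathbb P(v_{ij}>u)\le e^{2-I-u}$ for $u\ge0$. It follows that
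$$
\mathbb E\|v\|^2=O(n^2e^{-I})=O(d^{2-\epsilon}).
$$
Since $ne^{-I}\le1$, a Chernoff bound shows that all row and column sums of $v$ are at most $\ell^2$ with high probability.

Add the correction of Lemma 4 to $\imath_0$. All negative scores are then at most $I-2+o(1)$, while the mean positive score is at least $I-1-o(1)$. Scaling this critic shows that $\hat I=\infty$. ∎

## References

[1] F. Bach. Regularized variational and spectral log-density-ratio estimation in the Gaussian location model. arXiv:2607.01895, 2026.

[2] F. Bach. A spectral framework for closed-form relative density estimation. arXiv:2605.10668, 2026.

[3] X. Nguyen, M. J. Wainwright, M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.

[4] M. I. Belghazi et al. Mutual information neural estimation. *ICML*, 2018.

[5] B. Poole, S. Ozair, A. van den Oord, A. Alemi, G. Tucker. On variational bounds of mutual information. *ICML*, 2019.

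[6] A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

[7] J. Song, S. Ermon. Understanding the limitations of variational mutual information estimators. *ICLR*, 2020.

[8] D. McAllester, K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

[9] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[10] J. Song, S. Ermon. Multi-label contrastive predictive coding. *NeurIPS*, 2020.

[11] A. El Gamal, E. van der Meulen. A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Trans. Inf. Theory*, 1981.

[12] E. Banzato, M. Drton, K. Saraf-Poor, H. Shi. Existence of direct density ratio estimators. arXiv:2502.12738, 2025.

[13] S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Relat. Fields*, 2023.

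[14] B. Gärtner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.

[15] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

[16] A. Giorlandino, S. Goldt, A. Maillard. Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.

[17] A. Montanari, B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

[18] A. S. Bandeira, A. Maillard. Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787, 2023.

[19] T. Misiakiewicz, G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.

[20] M. Talagrand. *Mean Field Models for Spin Glasses*. Springer, 2011.

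[21] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[22] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
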